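# The Price of Near-Optimal Service Cost in Lower- and Upper-Bounded Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In lower- and upper-bounded facility location, each open facility must serve a number of clients within a prescribed range. Friggstad, Rezapour, and Salavatipour rounded the natural LP for uniform capacities, relaxing the lower bounds by a constant factor $\alpha$ and the capacities by a constant factor $\beta$. We determine how quickly the loss in service cost can vanish as $\alpha$ grows, for every fixed $\beta>1$.

Suppose first that facilities are free to open. With uniform capacities, the best ratio achievable in randomized polynomial time is $1+e^{-(1+o(1))\alpha}$ unless NP = RP, and rounding the LP attains it. With arbitrary capacities the LP is weaker. We construct instances with gap $1+e^{-(1+o(1))\alpha(1-1/\beta)}$ and prove that this exponent is the worst possible. The rounding also handles opening costs, on which it loses a factor $\alpha$.

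**Keywords and phrases** Facility Location; Integrality Gap; Hardness of Approximation; Lovász Local Lemma

## 1 Introduction

An instance of *lower- and upper-bounded facility location* (**LUFL**) consists of facilities $F$ and clients $D$ in a metric $c$. Facility $i$ has an opening cost $\mu_i\ge0$, an integer lower bound $L_i$, and an integer capacity $U_i$. We must open a set $I\subseteq F$ and choose an assignment $\sigma:D\to I$ that gives each $i\in I$ between $L_i$ and $U_i$ clients. We pay the *opening cost* $\sum_{i\in I}\mu_i$ and the *service cost* $\sum_j c_{\sigma(j)j}$. Capacities are *uniform* if all $U_i$ equal one number $U$. This includes *lower-bounded facility location* (**LBFL**), where we may take $U=|D|$.

Friggstad, Rezapour, and Salavatipour [4] obtained a constant-factor approximation for uniform capacities by relaxing both bounds. Their guarantee on the service cost stays above 8 however far the bounds are relaxed. We ask what a given relaxation can buy.

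► **Definition 1.** An *$(\alpha,\beta)$-solution* gives each open facility $i$ at least $\lfloor L_i/\alpha\rfloor$ and at most $\lceil\beta U_i\rceil$ clients. A *$(\rho,\alpha,\beta)$-approximation* finds such a solution of cost at most $\rho\cdot OPT$ in polynomial time, where $OPT$ is the optimum under the original bounds. For randomized algorithms, cost and time are measured in expectation.

**Related Work.** The first bicriteria algorithms for **LBFL** are due to Guha, Meyerson, and Munagala [6] and to Karger and Minkoff [10]. They charge each facility for its $L_i$ nearest clients and then solve an instance without bounds. Combined with the bifactor algorithm of Byrka and Aardal [2], this reduction loses a factor $1+O(\log\alpha/\alpha)$ on the service cost. We know of no faster rate in the literature, even without capacities.

Constant factors without violation are known for **LBFL** [15, 1, 12]. When both bounds are present and one is uniform, Gupta, Grover, and Dabas [7] obtain an $(O(1),1,2)$-approximation.

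On the negative side, Kolliopoulos and Moysoglou [11] prove unbounded gaps for strengthened LPs when the bounds must hold exactly. With opening costs, the 1.463 hardness of Guha and Khuller [5] survives any relaxation of the bounds, so the overall ratio cannot approach 1. More precisely, a factor $\gamma$ on the opening cost forces a factor $1+2e^{-\gamma}$ on the service cost, unless NP $\subseteq$ DTIME$(n^{O(\log\log n)})$ [9].

**Our Results and Techniques.** We begin with a limit on all algorithms. It is a short adaptation of the reductions in [5, 9], with lower bounds taking over the role of opening costs.

► **Theorem 2.** *Fix $\alpha,\beta\ge1$ and $\rho<1+2e^{-\alpha}$. There is no $(\rho,\alpha,\beta)$-approximation for **LUFL** unless P = NP, and no randomized one unless NP = RP. This holds with zero opening costs and with all $L_i$ and $U_i$ equal to one number.*

Our main example shows that the LP of [4] stops well short of this limit once there are two capacities.

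► **Theorem 3.** *For every integer $\alpha\ge2$ and every $\beta\ge1$, there is a feasible instance with zero opening costs, $L_i=U_i$ for all $i$, and at most two distinct capacities, in which every $(\alpha,\beta)$-solution costs at least*
$$\Big(1+\frac{e^{-\alpha(1-1/\beta)}}{400\,\alpha^5}\Big)\,OPT_{LP}.$$
*With uniform capacities, the same holds with $e^{-\alpha}$ in the numerator.*

Both exponents are tight.

► **Theorem 4.** *There is a constant $\alpha_0$ such that the following holds for all integers $\alpha\ge\alpha_0$ and all $\beta\ge1+10\alpha^{-1/5}$. Let $\delta=1$ for uniform capacities and $\delta=1-1/\beta$ otherwise. An LP solution with opening cost $\Phi$ and service cost $C$ can be rounded to an $(\alpha,\beta)$-solution of expected cost at most*
$$\alpha\,\Phi+\big(1+e^{-\delta\alpha+8\alpha^{4/5}}\big)\,C .$$
*The lower bounds are arbitrary, and the expected time is polynomial in $\alpha$ and the input size.*

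► **Corollary 5.** *Fix $\beta>1$, consider instances with zero opening costs, and let $\varepsilon\to0$. The least $\alpha$ for which an $(\alpha,\beta)$-solution of cost at most $(1+\varepsilon)OPT_{LP}$ always exists is*
$$(1+o(1))\ln\tfrac1\varepsilon\ \text{ for uniform capacities,}\qquad (1+o(1))\tfrac{\beta}{\beta-1}\ln\tfrac1\varepsilon\ \text{ for arbitrary capacities.}$$
*Unless NP = RP, the first expression is also the threshold for randomized $(1+\varepsilon,\alpha,\beta)$-approximation with uniform capacities.*

The constant $\alpha_0$ is very large, and we claim no improvement for small $\alpha$.

The example combines two familiar constructions: the set-cover gap built from all subsets of one size, and the capacitated gap in which a full facility leaves an overflow. The LP covers the overflow with an opening mass of about $1-1/\beta$, and the lower bounds allow this mass to grow by only a factor $\alpha$.

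For the upper bound, we open each facility with probability nearly $\alpha$ times its LP value. The tail bounds for independent choices control lower-bound failures only up to $e^{-o(\alpha)}$, which is too weak. We therefore let each facility test a few random clients, and we enforce the tests with the Lovász Local Lemma [13, 8]. A double-sampling argument in the style of Vapnik and Chervonenkis [16] extends the conclusion to almost all clients. Feige [3a] earlier combined sparsification with the local lemma for max-min allocation.

## 2 LP Relaxation and Starting Steps

We use the relaxation of [4] and write $OPT_{LP}$ for its value.

$$\min\ \sum_i\mu_iy_i+\sum_{i,j}c_{ij}x_{ij}\qquad\text{(LP-LUFL)}$$
$$\sum_i x_{ij}=1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\le1\ \ \forall i,j,\qquad L_iy_i\le\sum_jx_{ij}\le U_iy_i\ \ \forall i .$$

Once the open facilities are chosen, it suffices to exhibit a fractional assignment with loads in $[L_i/\alpha,\beta U_i]$. A minimum-cost flow then gives an $(\alpha,\beta)$-solution that costs no more.

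Both lower bounds use the metric of a bipartite graph on $F\cup D$ defined as follows. Adjacent points are at distance 1, other facility–client pairs are at distance 3, and points on the same side are at distance 2.

We need two published results.

► **Lemma 6** (Feige, Lovász, and Tetali [3b]). *Fix $c_0,\xi>0$. Given $n$ elements, an integer $t$, and a family of sets of size $n/t$, it is NP-hard to distinguish these cases:*

- *(i) some $t$ sets partition the elements;*
- *(ii) for every $m\le c_0t$, any $m$ sets leave at least a fraction $(1-1/t)^m-\xi$ of the elements uncovered.*

► **Lemma 7** (Moser and Tardos [13]; Haeupler, Saha, and Srinivasan [8, Theorem 2.2]). *Consider finitely many events on independent finite random variables. Suppose each event has probability at most $p$ and involves at most $k$ variables, each variable is involved in at most $\Delta$ events, and $4pk\Delta\le1$. Then the Moser–Tardos algorithm finds an outcome avoiding all the events, using at most one resampling per event in expectation. For every nonnegative function $f$ of $v$ variables, its output satisfies*
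$$\mathbb E_{\rm out}[f]\le(1-2p)^{-\Delta v}\,\mathbb E[f].$$

This is the cited theorem with weight $2p$ on every event, applied to each assignment of the $v$ variables.

## 3 Lower Bounds

### 3.1 Uniform bounds

**Proof of Theorem 2.** Apply Lemma 6 with $c_0=\alpha+1$ and a small $\xi<1$. We may assume that $t$ exceeds any fixed constant, since otherwise exhaustive search decides the instance. We may also assume that there are at least $t$ sets.

Replace each element by $g$ clients. Replace each set by a facility adjacent to the clients of its elements, with $\mu_i=0$ and $L_i=U_i=gn/t$. In case (i), $OPT=gn$.

For a large enough constant $g$, an $(\alpha,\beta)$-solution opens at most $gn/\lfloor gn/(t\alpha)\rfloor\le(\alpha+\xi)t$ facilities. In case (ii) it therefore costs at least
$$gn\big(1+2(1-1/t)^{(\alpha+\xi)t}-2\xi\big).$$
For small $\xi$ and large $t$, this exceeds $\rho'gn$ for a constant $\rho'>\rho$. So a $(\rho,\alpha,\beta)$-approximation separates the two cases. By Markov's inequality, a randomized one does so with one-sided error. ◀

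The theorem also applies to the connected problem of [4] with core multiplier $M=1$. Connecting the facilities costs at most $2|F|$, which is negligible when $g$ is a large multiple of $|F|$.

### 3.2 Two capacities

**Proof of Theorem 3.** Set
$$b=\Big\lfloor\frac{\alpha-1}{\beta}\Big\rfloor,\quad s=\alpha-b,\quad d=4\alpha^2,\quad N=\alpha d,\quad P=\binom Nd,\quad W=4\alpha^4P .$$
The instance has zero opening costs and consists of three parts.

- There are $N$ *large* facilities, each with $L_i=U_i=W$.
- For each set of $d$ large facilities, a *group* of $\alpha$ clients is adjacent to those $d$ facilities. The group is also adjacent to its own *private* facility, which has $L_i=U_i=b$ and is omitted if $b=0$.
- A further $s(W-P)$ *common* clients are adjacent to all large facilities.

The number of clients is $n=sW+bP\le5\alpha^5P$. The instance is feasible, since we can open $s$ large facilities and all private ones.

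*The fractional solution.* Open each private facility fully and each large facility to extent $s/N$. A group client sends $b/\alpha$ to its private facility and $s/N$ to each of its $d$ large neighbours. These amounts sum to 1. A common client sends $1/N\le s/N$ to every large facility.

Each private facility has load $b$. By symmetry, each large facility has load $(s(W-P)+sP)/N=W\cdot s/N$. The solution is thus feasible and uses only distance 1, so $OPT_{LP}=n$.

*The integral solutions.* An open large facility needs at least $W/\alpha$ clients. Since $\alpha n/W<\alpha s+1$, the number $m$ of open large facilities is at most $\alpha s$.

Put $z=\alpha s/(N-d)$. Then $dz=\alpha s/(\alpha-1)\le s+2\le2\alpha$, so $z\le1/2$ and $dz^2\le1$. The fraction of groups with no open large neighbour is
$$\binom{N-m}{d}\Big/\binom Nd\ \ge\ (1-z)^d\ \ge\ e^{-dz-dz^2}\ \ge\ e^{-s-3}.$$
A private facility serves at most $\lceil\beta b\rceil\le\alpha-1$ clients. Hence every such group contains a client who pays 3, and the cost is at least
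$$n+2e^{-s-3}P\ \ge\ n\Big(1+\frac{2e^{-s-3}}{5\alpha^5}\Big).$$
Since $s\le\alpha(1-1/\beta)+2$ and $2e^{-5}/5>1/400$, the first bound follows. For uniform capacities, use the same construction with $b=0$ and $s=\alpha$. ◀

## 4 A Matching LP-Rounding Algorithm

Fix an LP solution $(x,y)$ and delete the facilities that receive no demand. Write
$$\ell_i=\sum_jx_{ij},\qquad w_i=\ell_i/y_i\in[L_i,U_i],\qquad C_j=\sum_ic_{ij}x_{ij},\qquad x_j(A)=\sum_{i\in A}x_{ij}.$$
Our parameters are
$$\eta=1/\lceil\alpha^{1/5}\rceil,\qquad a=(1-\eta)\alpha,\qquad\gamma=(1-4\eta)\alpha,\qquad K=\beta/(1+\eta).$$
Throughout, $\alpha$ is sufficiently large. Note that $\eta^4\alpha=\Theta(\alpha^{1/5})$, that $K\ge1+4\eta$, and that
$$(1+\eta)\gamma+1\le(1-\eta)a. \tag{1}$$

Call facility $i$ *firm* if $y_i\ge1/\gamma$, and *light* otherwise. Let $F_0$ be the set of firm facilities and $F_1$ the set of light ones.

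For each client $j$, order the facilities by distance from $j$. Let $N_j$ be the shortest prefix with $x_j(N_j)\ge1-\eta$. As in standard filtering [14], Markov's inequality gives $c_{ij}\le C_j/\eta$ for all $i\in N_j$.

### 4.1 Sampling and repair lemmas

Each light facility $i$ will receive a random set $Y_i$ of clients that it may serve. Three things can go wrong.

- A client $j\in Y_i$ is *crowded for $i$* if more than $\gamma x_j(F_1)+\eta\gamma$ other light facilities $h$ have $j\in Y_h$ and $|Y_h|\le|Y_i|$.
- A client $j$ is *missed* if $x_j(N_j\cap F_1)>\eta$ but no light $i\in N_j$ has $j\in Y_i$.
- A light facility $i$ is *spoiled* if more than $\eta^2|Y_i|$ clients are crowded for it. With uniform capacities, a firm facility $i$ is *spoiled* if $\sum_{j\text{ missed}}x_{ij}>\eta^2U$. With non-uniform capacities, no firm facility is called spoiled.

► **Lemma 8.** *In expected polynomial time we can draw sets $Y_i$ for $i\in F_1$, each empty or of size in $[L_i,U_i]$, such that:*

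*(i) $\Pr[Y_i\ne\emptyset]\le(\gamma+1)y_i$.*

*(ii) For every client $j$ and all numbers $t_i\in[0,2]$,*
$$\mathbb E\prod_{i:\,j\in Y_i}t_i\ \le\ \prod_{i\in F_1}\big(1+((t_i-1)\gamma+1)x_{ij}\big).$$

*(iii) Each firm facility is spoiled with probability at most $e^{-3\alpha}$. For every $j$, the expected number of spoiled light facilities $i$ with $j\in Y_i$ is at most $\alpha^2e^{-3\alpha}$.*

The proof is in the Appendix. For $A\subseteq F_1$, let $Z_j(A)$ count the facilities $i\in A$ with $j\in Y_i$. For $0<\tau\le1$, part (ii) implies
$$\Pr[j\in Y_i]\le(\gamma+1)x_{ij}, \tag{2}$$
$$\Pr[Z_j(A)=0]\le e^{-(\gamma-1)x_j(A)}, \tag{3}$$
$$\Pr[Z_j(A)\ge\gamma x_j(A)+\tau\gamma]\le e^{1-\tau^2\gamma/4}. \tag{4}$$
To derive these, we use the fact, shown in the Appendix, that (ii) also holds with both products restricted to any $A\subseteq F_1$. Take $A=\{i\}$ and $t_i=2$ for (2), and $t_i=0$ on $A$ for (3). For (4), take $t_i=1+\tau/2$ on $A$, and apply Markov's inequality with $\ln(1+\lambda)\ge\lambda-\lambda^2/2$.

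The second lemma completes a partial solution at a cost proportional to the demand left unassigned.

► **Lemma 9.** *There are numbers $P_j\ge0$, depending only on the instance, $\alpha$, and $(x,y)$, with $\sum_jP_j=O(\alpha^2)(\Phi+C)$, for which the following holds. Let $I\subseteq F$, and let $0\le m_{ij}\le\hat x_{ij}$ vanish for $i\notin I$. Suppose that $d_j=1-\sum_i\hat x_{ij}\ge0$ for all $j$, and that:*

*(a) $\sum_jm_{ij}\ge L_i/\alpha$ for all $i\in I$, and $\sum_im_{ij}\le1-\eta$ for all $j$;*

*(b) $\hat x_{ij}>m_{ij}$ only if $i\in N_j$;*

*(c) $\sum_j\max\{\hat x_{ij},(1+2\eta)x_{ij}\}\le KU_i$ for all $i\in F$.*

*Then in polynomial time we can find an $(\alpha,\beta)$-solution of cost at most*
$$\sum_{i\in I}\mu_i+\sum_{i,j}c_{ij}\hat x_{ij}+\sum_jd_jP_j .$$

**Proof.** Let $\theta=\eta^2/48$, and define
$$\hat c_{ij}=c_{ij}+\frac{\mu_i}{w_i}+\sum_{j'}\frac{x_{ij'}}{\ell_i}\Big(c_{ij'}+\frac{C_{j'}}\eta\Big),\qquad R_j=\frac1\eta\sum_ix_{ij}\hat c_{ij},\qquad P_j=\frac{2\alpha}\theta R_j .$$
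Then $\sum_jR_j=(\Phi+2C+C/\eta)/\eta$, which gives the bound on $\sum_jP_j$.

Call $j$ *bad* if $d_j>\theta$, and *good* otherwise. For each bad $j$, withdraw all its assignment except the amounts $m_{ij}$. This frees at least $\eta$ of its demand. Let $E_i$ be the set of bad clients $j$ with $\hat c_{ij}\le R_j$. For bad $j$, obtain $x'_{\cdot j}$ by restricting $x_{\cdot j}$ to $\{i:j\in E_i\}$ and scaling it to sum to 1. Markov's inequality gives $x'_{ij}\le(1+2\eta)x_{ij}$.

*Opening more facilities.* We will *lock* parts of the freed demand to facilities. A client is *saturated* once at least $\eta/2$ of its demand is locked. Consider all facilities $i\in F$ in turn, and give each the first type that applies.

1. The unsaturated clients of $E_i$ have total $x_{ij}$ at least $\theta\ell_i$. Open $i$, and lock to it a total demand of $w_i/\alpha$, taken equally from these clients.
2. The saturated clients of $E_i$ have total $x_{ij}$ at least $\theta\ell_i$.
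3. Neither holds, so $\sum_{j\in E_i}x_{ij}<2\theta\ell_i$.

In type 1 there are at least $\theta w_i$ such clients, because $x_{ij}\le y_i$. Each gives at most $1/(\theta\alpha)\le\eta/2$, so no client ever has more than $\eta$ locked. The open facilities are those in $I$ and those of type 1, and each already has load at least $L_i/\alpha$.

*Routing the remaining demand.* Each bad $j$ sends out its remaining demand, at most $\max\{0,x'_{ij}-m_{ij}\}$ to facility $i$. These limits sum to at least $1-\sum_im_{ij}$, so this is possible. A facility treats the demand it receives according to its type.

- Type 1 keeps it.
- Type 2 divides it among the saturated clients of $E_i$, in proportion to $x_{ij}$. They pass it to the facilities they are locked to, in proportion to the locked amounts.
- Type 3 *scatters* it over all clients, in proportion to $x_{ij}$.

A bad client sends scattered demand out again, in proportion to $x'_{ij}$. A good client assigns scattered demand, together with its own $d_j$, in proportion to $\hat x_{ij}-m_{ij}$.

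Suppose that in some round each bad $j$ sends at most $\lambda x'_{ij}$ to each $i$. A facility of type 3 then receives at most $4\theta\lambda\ell_i$, so each client gets at most $4\theta\lambda$ of scattered demand. The process therefore converges, and each client gets at most $5\theta$ of scattered demand overall. The limit is a complete fractional assignment. We need only its existence.

*Capacities.* By (c), the retained assignment and the first round put at most $KU_i$ on facility $i$. There are three further contributions.

- A good client spreads at most $6\theta$ over weights that sum to at least $\eta-\theta\ge\eta/2$. This adds at most $(\eta/4)KU_i$ in total.
- The later rounds add at most $10\theta\ell_i\le(\eta/4)U_i$.
- A facility $h$ of type 2 receives at most $2\ell_h$ overall, so a saturated client passes on at most $2/\theta$. Locked and passed demand together add at most $(1+4/(\theta\eta))w_i/\alpha\le(\eta/2)U_i$.

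The final load is at most $(1+\eta)KU_i=\beta U_i$.

*Cost.* By the triangle inequality, it suffices to add up the distances travelled. A bad client $j$ sends out at most 2 units. A unit sent to $i$ costs at most $\hat c_{ij}\le R_j$, including its scattering and its assignment by good clients; here we use (b). The demand passed through $j$ from facilities of type 2 costs at most $(2/\theta)\cdot2R_j$. The locked demand of $j$ costs at most $R_j$.

We pay for a facility $i$ of type 1 by charging $\alpha\mu_i/w_i\le\alpha R_j$ per unit locked from $j$. In all, a bad client is charged at most $(3+4/\theta+\alpha)R_j\le2\alpha R_j\le d_jP_j$. A good client pays at most $d_jC_j/\eta\le d_jP_j$ for its own remainder. ◀

### 4.2 The rounding

Let $B=1/\eta$ for uniform capacities, and $B=\min\{K,1/\eta\}$ otherwise. In both cases $B\ge1+3\eta$ and $1-1/B\ge\delta-\eta$.

**Algorithm 1: LUFL rounding**

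**Step 1:** Draw the sets $Y_i$ by Lemma 8. Open every firm facility and every light facility with $Y_i\ne\emptyset$.

**Step 2:** Reserve demand for the lower bounds. For firm $i$, set $m_{ij}=\gamma x_{ij}/a$. For light $i$, set $m_{ij}=1/a$ if $j\in Y_i$ and $j$ is not crowded for $i$, and $m_{ij}=0$ otherwise.

**Step 3:** Define limits $k_{ij}\ge m_{ij}$. For light $i$, let $k_{ij}$ be 1 if $j\in Y_i$ and 0 otherwise. For firm $i$, let $k_{ij}$ be $Bx_{ij}$ if $j$ is missed and $(1+3\eta)x_{ij}$ otherwise. Start with $\hat x=m$. Each client $j$ goes through $N_j$ from nearest to farthest, raising $\hat x_{ij}$ up to $k_{ij}$, and stops when it is fully assigned.

**Step 4:** Close the spoiled facilities, set their $m_{ij}$ and $\hat x_{ij}$ to zero, and apply Lemma 9.

We first check the hypotheses of Lemma 9. Condition (b) holds by construction.

For (a), a firm facility reserves $\gamma\ell_i/a\ge w_i/a$, and an open unspoiled light facility reserves at least $(1-\eta^2)|Y_i|/a$. Both amounts are at least $L_i/\alpha$. Now fix a client $j$. If some light facilities have $m_{ij}>0$, take one with $|Y_i|$ largest. Since $j$ is not crowded for it, there are at most $\gamma x_j(F_1)+\eta\gamma+1$ of them. By (1), already in Step 2 we have
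$$\sum_im_{ij}\le\frac{(1+\eta)\gamma+1}{a}\le1-\eta. \tag{5}$$

For (c), a closed facility contributes at most $(1+2\eta)U_i$. A light facility contributes at most $|Y_i|+2\ell_i\le(1+2/\gamma)U_i$. An open firm facility contributes at most $\sum_jk_{ij}$. With non-uniform capacities, this is at most $BU_i\le KU_i$. With uniform capacities, it is at most $(1+3\eta)U+B\eta^2U\le KU$, because the facility is not spoiled.

The next lemma shows that the first three steps lose nothing in expected service cost.

► **Lemma 10.** *After Step 3, $\mathbb E\sum_ic_{ij}\hat x_{ij}\le C_j$ for every client $j$.*

**Proof.** Fix $j$ and omit it from the notation. Split its distance order into a prefix $S$ and a suffix $Q$. It suffices to show $\mathbb E\,\hat x(Q)\le x(Q)$ for every split, since we can then integrate over distance thresholds.

If $S\supseteq N_j$, then $\hat x(Q)=m(Q)$. By (2), its expectation is at most $(\gamma+1)x(Q)/a\le x(Q)$.

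Otherwise $x(Q)>\eta$, and Step 3 gives $\hat x(S)=\min\{k(S),1-m(Q)\}$. Write $u=x(S)=u_0+u_1$, where $u_0$ is the firm part and $u_1$ is the light part. Since $\hat x(Q)\le1-\hat x(S)$, it suffices to show $\mathbb E\,\hat x(S)\ge u$. Let $H$ be the event $Z_j(S\cap F_1)\ge1$. On $H$ we have $k(S)\ge1$.

**Case $u\le\eta/4$.** By (5), $\hat x(S)\ge u_0$ always, and $\hat x(S)\ge\eta\ge u_0+\eta/2$ on $H$. By (3),
$$\Pr[H]\ge1-e^{-(\gamma-1)u_1}\ge2u_1/\eta .$$
The last inequality holds at $u_1=0$ and at $u_1=\eta/4$, and so between them by concavity. Hence $\mathbb E\,\hat x(S)\ge u_0+u_1$.

**Case $u>\eta/4$.** Let $\xi=\eta^2/4$, so that $u+\xi\le1$. If $u_1\le\xi$, then $k(S)\ge(1+3\eta)(u-\xi)\ge u+\xi$. If $u_1>\xi$, then $H$ fails with probability at most $e^{-(\gamma-1)\xi}$.

Next suppose that $1-m(Q)<u+\xi$. Then $m(Q)>(1-\eta)x(Q)$, and (1) gives
$$Z_j(Q\cap F_1)>\gamma x(Q\cap F_1)+\eta^2\gamma .$$
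By (4), this has probability at most $e^{1-\eta^4\gamma/4}$.

The two failure probabilities sum to at most $\xi$. Therefore $\mathbb E\,\hat x(S)\ge(u+\xi)(1-\xi)\ge u$. ◀

► **Lemma 11.** *The unassigned demand passed to Lemma 9 satisfies $\mathbb E\,d_j\le2e^{-(\delta-7\eta)\alpha}$.*

**Proof.** Step 3 fully assigns every client that is not missed. Indeed, either some light $i\in N_j$ has $k_{ij}=1$, or the firm limits in $N_j$ sum to at least $(1+3\eta)(1-2\eta)\ge1$.

A missed client is also fully assigned unless $x_j(N_j\cap F_0)<1/B$. In that case $x_j(N_j\cap F_1)\ge1-\eta-1/B\ge\delta-2\eta$. By (3), such a client is missed with probability at most
$$e^{-(\gamma-1)(\delta-2\eta)}\le e^{-(\delta-7\eta)\alpha}.$$
By Lemma 8(iii), closing the spoiled facilities adds at most $(B+\alpha^2)e^{-3\alpha}\le e^{-\alpha}$ to $\mathbb E\,d_j$. ◀

**Proof of Theorem 4.** Step 1 has expected opening cost at most $(\gamma+1)\Phi$. By Lemmas 9, 10 and 11, the expected total cost is at most
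$$(\gamma+1)\Phi+C+O(\alpha^2)\,e^{-(\delta-7\eta)\alpha}(\Phi+C).$$
The last coefficient is at most $e^{-\delta\alpha+8\alpha^{4/5}}$. This is at most 1, because the hypothesis on $\beta$ gives $\delta\ge8\alpha^{-1/5}$. Since $\gamma+2\le\alpha$, the theorem follows. ◀

Corollary 5 follows by solving the bounds of Theorems 2–4 for $\alpha$.

## 5 Conclusion

For uniform capacities and zero opening costs, we have determined the exponent of the best ratio but not the ratio itself. It may be exactly $1+2e^{-\alpha}$.

For arbitrary capacities, Theorem 3 limits only this LP. The best exponent achievable in polynomial time lies between $\alpha(1-1/\beta)$ and $\alpha$, up to lower-order terms, and a stronger relaxation might close the gap. Our rounding also does not control the cost of a core tree, so the corresponding trade-off for the connected problem remains open.

## A Missing Proofs

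**Proof of Lemma 8.**

*Candidates.* For a light facility $i$, lay half-open intervals of lengths $x_{ij}/y_i$ end to end. Select the clients whose intervals meet a uniformly shifted copy of $\mathbb Z$. The selected set contains $j$ with probability $x_{ij}/y_i$. Its size is $\lfloor w_i\rfloor$ or $\lceil w_i\rceil$, and so lies in $[L_i,U_i]$.

A *candidate* of $i$ is such a set with probability $\gamma y_i$, and is empty otherwise. It contains $j$ with probability $\gamma x_{ij}$. Draw $\alpha$ candidates for every light facility, all independently. A variable $\omega_i\in\{1,\dots,\alpha\}$ will decide which of them becomes $Y_i$.

Call a client $j$ *normal* if both of the following hold.

- It lies in at most $\alpha(\gamma x_j(F_1)+\eta\gamma/2)\le2\alpha^2$ candidates.
- If $x_j(N_j\cap F_1)>\eta$, it lies in at least $\alpha\eta\gamma/2$ candidates of facilities in $N_j$.

By Chernoff bounds, $j$ is abnormal with probability $e^{-\Omega(\eta^2\alpha^2)}\le e^{-4\alpha}$. This remains true after conditioning on any one candidate.

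*Tests.* There are two kinds of *tester*. Each tester $o$ has a distribution $\pi_o$ on clients and an event $A(o,j)$ for each client in its support.

- Every nonempty candidate $T$ of a facility $i$ is a tester, with $\pi_T$ uniform on $T$. The event $A(T,j)$ says that $j$ would be crowded for $i$ if $Y_i=T$. It involves the variables $\omega_h$ for which $h$ has a candidate of size at most $|T|$ containing $j$.
- With uniform capacities, every firm facility $i$ is a tester, with $\pi_i(j)=x_{ij}/U$. The event $A(i,j)$ says that $j$ is missed. It involves the variables $\omega_h$ for which $h$ has a candidate containing $j$. The remaining probability goes to a dummy normal client whose event never holds.

For normal $j$, each event involves at most $2\alpha^2$ variables. By Chernoff bounds, its probability under uniform independent $\omega$ is at most $p=e^{-\eta^2\gamma/20}$.

Every tester $o$ independently draws $\alpha^3$ clients $j$ from $\pi_o$. The events $A(o,j)$ for the normal clients drawn are its *tests*.

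We bound the expected number of tests involving a fixed $\omega_h$, given the candidates. Each such test concerns a normal client $j$ in some candidate $T'$ of $h$. Fix $T'$ and $j$. At most $2\alpha^2$ candidates $T$ contain $j$, and those with $|T|\ge|T'|$ have $\pi_T(j)\le1/|T'|$. The firm testers satisfy $\sum_i\pi_i(j)\le1/U\le1/|T'|$; this is where uniform capacities are needed. Summing over $j$ and $T'$ bounds the expectation by $\alpha(2\alpha^2+1)\alpha^3\le3\alpha^6$.

Call a variable *congested* if more than $\alpha^7$ tests involve it. Discard every test that involves a congested variable.

The tests of a fixed tester involve at most $2\alpha^5$ variables. Conditioned on these tests, a Chernoff bound for the other draws shows that each such variable is congested with probability at most $2^{-(\alpha^7-\alpha^3)}$. So, given the candidates, the tester loses a test with probability at most $e^{-4\alpha}$.

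Choose $\omega$ by applying Lemma 7 to the remaining tests, with $k=2\alpha^2$ and $\Delta=\alpha^7$. Since $p=e^{-\Omega(\alpha^{3/5})}$, the lemma applies. For every nonnegative function $f$ of $v$ variables, it gives
$$\mathbb E_{\rm out}[f]\le(1+\alpha^{-6})^v\,\mathbb E_{\rm unif}[f]. \tag{6}$$

*Parts (i) and (ii).* Part (i) follows from (6) with $v=1$, after averaging over the candidates.

For (ii), fix $j$ and any $A\subseteq F_1$. Let $p_i$ be the fraction of the candidates of $i$ that contain $j$, so that $p_i=0$ or $p_i\ge1/\alpha$. Given the candidates and the tests, (6) yields
$$\mathbb E_{\rm out}\prod_{i\in A:\,j\in Y_i}t_i\ \le\prod_{i\in A:\,p_i>0}(1+\alpha^{-6})\big(1+(t_i-1)p_i\big)\ \le\ \prod_{i\in A}\big(1+(t_i-1+1/\gamma)p_i\big).$$
The $p_i$ are independent with means $\gamma x_{ij}$. Averaging proves (ii), including its restriction to $A$.

*Part (iii).* Let $\lambda(o)$ be the $\pi_o$-measure of the clients $j$ for which $A(o,j)$ holds.

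► **Claim 1.** *Every tester satisfies $\Pr[\lambda(o)>\eta^2]\le e^{-3\alpha}$. For a candidate, this holds conditioned on its set of clients.*

**Proof.** By Markov's inequality, the abnormal clients have $\pi_o$-measure above $\eta^2/2$ with probability at most $2e^{-4\alpha}/\eta^2$. Now fix all candidates, and let $\lambda'$ be the contribution of the normal clients to $\lambda(o)$.

For the analysis only, draw $\alpha$ further clients from $\pi_o$, independently of everything else. Let $G$ be the event that all of them are normal and satisfy $A(o,j)$, while none of the original tests of $o$ holds.

Given all the draws, $G$ involves at most $4\alpha^5$ variables. By (6), $\Pr_{\rm out}[G]\le2\Pr_{\rm unif}[G]$. A uniform $\omega$ is independent of the draws. For each fixed $\omega$, the probability of $G$ over the draws is
$$(\lambda')^{\alpha}(1-\lambda')^{\alpha^3}\le(\lambda')^{\alpha}e^{-\alpha^3\lambda'}\le\alpha^{-2\alpha}.$$
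Hence, averaged over the draws, $\Pr_{\rm out}[G]\le2\alpha^{-2\alpha}$.

If $o$ loses no test, the output avoids all its tests. The further clients are independent of the output, so
$$\Pr[\lambda'>\eta^2/2\text{ and }o\text{ loses no test}]\cdot(\eta^2/2)^\alpha\ \le\ 2\alpha^{-2\alpha}.$$
The probability on the left is therefore at most $e^{-4\alpha}$. The three error probabilities sum to at most $(2+2/\eta^2)e^{-4\alpha}\le e^{-3\alpha}$. ◀

A spoiled firm facility $i$ has $\lambda(i)>\eta^2$, so the claim gives the first assertion of (iii). If a light facility is spoiled, its chosen candidate $T$ has $\lambda(T)>\eta^2$. The expected number of candidates containing $j$ is at most $\alpha\gamma\le\alpha^2$. Applying the claim to each of them gives the second assertion. ◀
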